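# The Price of Data-Dependent Covariance Inflation in Random-Feature Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filters are often tuned with the data that they assimilate. For the heat equation, Li, Linghu and Wang bound the estimation error of a random-feature Kalman filter by a multiple of $r\sigma^2/N_o$ for every prescribed sequence of process covariances. Here $r$ is the effective rank, $\sigma^2$ the noise variance and $N_o$ the number of sensors per step. We determine what replaces this bound when the covariances may be arbitrary positive semidefinite matrices chosen from the data.

Fix a bounded, nondegenerate feature space with $r\ge2$. Take $N\to\infty$ implicit-Euler steps on a fixed time interval, with $N_o\ge r$ fresh uniform sensors per step. For data from the discrete model and a correct initial mean, the largest squared final-time error over all tunings is
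$$\frac{(r-1)\sigma^2}{2N_o}\,\frac{N^\gamma-1}{\gamma},$$
up to a factor $\exp\{o_P(1+N_o^{-1}\log N)\}$. The exponent is $\gamma=1-\sqrt{s_\star}>0$, where $s_\star$ is the least expected Schur complement of the empirical Gram matrix. A rule that uses only past observations attains this value. In this setting, consistency uniformly over tunings therefore holds exactly when $N_o/\log N\to\infty$, and the worst-case error diverges polynomially for every fixed $N_o$. Under a logarithmic sample-size condition, we also prove a nonasymptotic upper bound for data generated by the PDE itself.

## 1. Introduction

A filter for a time-dependent PDE needs a process covariance $Q_n$, and the PDE does not supply one. In practice $Q_n$ is estimated from the innovations or adjusted by an inflation rule [2, 10]. The same noise then determines both the observations and the weights given to them.

Li, Linghu and Wang [9, Theorem 3.1] prove a guarantee that needs no tuning at all. They work in mass-whitened random-feature coordinates with leverage $L$, data from the discrete heat model and a correct initial mean. With $N_o\gtrsim L\log(rN)$ sensors per step, both the posterior trace and the mean-square estimation error are $O(r\sigma^2/N_o)$ with high probability over the sensors. The constant does not depend on the prior covariance or on the matrices $Q_n\succeq0$, which may represent algorithmic inflation. Their proof needs these matrices to be independent of the observation noise. We ask how much of this uniformity survives without that independence.

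Earlier work addresses neighboring questions. Classical stability and misspecification theory concerns prescribed covariances [1, 12]; see [11] for a recent stability analysis. Chamberlain and Leamer [4] describe all posterior means obtainable by varying the prior covariance in a single update. Lai and Bernstein [6] treat general matrix forgetting, with robustness bounds that depend on upper and lower covariance bounds. Tong, Majda and Kelly [13] prove boundedness and ergodicity for a particular scalar adaptive inflation, and [5] constructs a divergent nonlinear ensemble filter.

The closest statistical phenomenon is the logarithmic cost of adaptively chosen regressors, found by Lai and Wei [7] and studied further by Lattimore [8]. Our construction shares their idea of steering a direction with past noise. Here, however, the sensors are i.i.d., and only the forgetting is adaptive. To our knowledge, the asymptotic worst-case error over tunings has not previously been determined for random sensors and Gaussian noise.

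Let $\mathcal W_N$ be the supremum of the squared final error over all tunings, for the realized data. Let $G$ be the empirical Gram matrix of one batch of sensors, and put
$$s_\star=\min_{|x|=1}\mathbb E\,\frac1{\langle x,G^{-1}x\rangle},\qquad \gamma=1-\sqrt{s_\star},\qquad R_N=\frac{(r-1)\sigma^2}{2N_o}\,\frac{N^\gamma-1}{\gamma}.\tag{1.1}$$

We prove three results. First, in the data model of [9], with fixed nondegenerate features and $r\ge2$, the quantity $R_N$ describes $\mathcal W_N$ for every sequence $N_o=N_o(N)\ge r$ (Theorem 3.9). With an explicit fourth-moment constant $\kappa$ of the features, this gives the following limits in probability.

| Sensors per step | Worst-case squared error |
|---|---|
| $N_o/\log N\to\infty$ | $\mathcal W_N\sim (r-1)\sigma^2\log N/(2N_o)$ |
| $\log N/N_o\to\vartheta\in(0,\infty)$ | $\mathcal W_N\to (r-1)\sigma^2(e^{\kappa\vartheta/2}-1)/\kappa$ |
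| $N_o/\log N\to0$ | $\mathcal W_N=N^{\gamma(1+o(1))}$ |

The middle row contains the minimal sample size of [9]. There the reported covariance tends to zero under every tuning, while a causal rule keeps the error bounded away from zero.

Second, we prove a nonasymptotic bound with universal constants for observations of the true PDE solution. It holds for all tunings simultaneously once $N_o\gtrsim L\log(2r)\log N$ (Theorem 3.3).

Third, when $N_o=o(\log N)$, the same exponent governs the amplification of initial and time-discretization errors (Corollary 4.1).

| Prior work | Covariance choice | Distinction here |
|---|---|---|
| Random-feature filtering [9] | Arbitrary, prescribed | May depend on the data |
| Posterior bounds [4] | Arbitrary, one update | Growth with the number of updates |
| Generalized forgetting [6] | Two-sided covariance bounds | No covariance bounds; matching lower bound |
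| Adaptive inflation [13] | One scalar rule | All matrix-valued rules |

Section 2 sets up the filter and its dual recursion. Section 3 proves the upper and lower bounds. Section 4 treats deterministic errors, and Section 5 discusses the scope of the results.

## 2. The Filtering Framework with Data-Dependent Inflation

This section fixes the model and expresses the final error as a weighted sum of the data errors.

### 2.1. The mass-whitened heat model

Let $\mu_\Omega$ be normalized volume on a bounded domain $\Omega$. As in [9, Construction 3.1], the frozen features $\Psi:\Omega\to\mathbb R^r$ satisfy
$$\int_\Omega\Psi\Psi^\top d\mu_\Omega=I,\qquad |\Psi|^2\le L.$$
Thus $\|\Psi^\top z\|_{L^2}=|z|$. The implicit-Euler propagator is $F=(I+\Delta t\,\mathbb K)^{-1}$, where $\Delta t=T/N$ and the stiffness matrix $\mathbb K\succeq0$ is symmetric.

At each time $t_n=n\Delta t$, $0\le n\le N$, sensors $X_{n,1},\dots,X_{n,N_o}$ are drawn from $\mu_\Omega$, all independently. The matrix $H_n$ has rows $\Psi(X_{n,i})^\top$. The Gram matrices $G_n=H_n^\top H_n/N_o$ are i.i.d., with $\mathbb EG_n=I$ and $G_n\preceq LI$. The matrix Chernoff inequality [14, Theorem 1.1] gives
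$$\mathbb P(\|G_n-I\|>\eta)\le 2r\,e^{-N_o\eta^2/(3L)},\qquad 0<\eta\le1.\tag{2.1}$$

**Assumption 2.1 (Nondegenerate features).** We have $r\ge2$ and $N_o\ge r$, and no function $z^\top\Psi$ with $z\ne0$ vanishes on a set of positive measure.

Under this assumption $G_n\succ0$ almost surely.

### 2.2. Tunings and errors

For a reference trajectory $z_n$, write
$$z_n=Fz_{n-1}+b_n\quad(n\ge1),\qquad b_0=z_0-m_0^f,\qquad y_n=H_nz_n+d_n.$$
The *matched model*, which is that of [9, Theorem 3.1], has every $b_n=0$ and $d_n=\xi_n$. The noises $\xi_n\sim\mathcal N(0,\sigma^2I)$ are independent of one another and of the sensors.

A *tuning* consists of $P_0^f\succ0$ and $Q_0,\dots,Q_{N-1}\succeq0$. Covariances are measured in units of $\bar\sigma^2=\sigma^2/N_o$. When $G_n\succ0$, set
$$g_n=\sigma^{-1}(H_n^\top H_n)^{-1/2}H_n^\top d_n.$$
In the matched model the $g_n$ are i.i.d. standard Gaussian vectors, independent of the sensors. The errors $e_n^{f}=m_n^{f}-z_n$ and $e_n^{a}=m_n^{a}-z_n$ of the Kalman means obey
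$$\begin{aligned}
(P_n^a)^{-1}&=(P_n^f)^{-1}+G_n,&\quad (P_n^a)^{-1}e_n^a&=(P_n^f)^{-1}e_n^f+\bar\sigma G_n^{1/2}g_n,\\
P_{n+1}^f&=FP_n^aF+Q_n,& e_{n+1}^f&=Fe_n^a-b_{n+1}.
\end{aligned}\tag{2.2}$$
In particular, $P_n^a\preceq G_n^{-1}$ for every tuning.

We write $e=e_N^a$. In the matched model, $\mathcal W_N=\sup|e|^2$, where the supremum runs over all tunings with the data held fixed. A tuning rule is *causal* if $Q_n$ depends on the data only through $(H_k,y_k)_{k\le n}$.

### 2.3. The dual recursion

The next lemma is a form of the classical duality between filtering and control [1]. It is algebraic, so it applies to data-dependent tunings.

**Lemma 2.2 (Dual path).** Fix a tuning and $v_N\neq0$, and suppose every $G_n\succ0$. Define, backward in time,
$$w_n=P_n^av_n,\qquad \omega_n=G_n^{1/2}w_n,\qquad p_n=v_n-G_nw_n,\qquad v_{n-1}=Fp_n.$$
Put $E_n^a=\langle v_n,w_n\rangle$, $E_n^f=\langle p_n,w_n\rangle$ and $E_{-1}^a=0$. Then every $v_n$ is nonzero, and
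$$\langle v_N,e\rangle=\bar\sigma\sum_{n=0}^N\langle\omega_n,g_n\rangle-\sum_{n=0}^N\langle p_n,b_n\rangle,\tag{2.3}$$
$$E_n^a=E_n^f+|\omega_n|^2,\qquad E_n^f\ge E_{n-1}^a\ge0.\tag{2.4}$$
For all real $t$ and $c$,
$$|v_n|^2+tE_n^a\ge|p_n|^2+(t+2c)E_n^f+2\langle G_n^{-1/2}(G_n-cI)p_n,\omega_n\rangle+t|\omega_n|^2.\tag{2.5}$$

*Proof.* By (2.2), $w_n=P_n^fp_n$. Hence $v_n\mapsto v_{n-1}$ is invertible, and
$$\langle v_n,e_n^a\rangle=\langle w_n,(P_n^a)^{-1}e_n^a\rangle=\langle p_n,e_n^f\rangle+\bar\sigma\langle\omega_n,g_n\rangle.$$
Iteration gives (2.3). Since $v_n=p_n+G_nw_n$, we have $E_n^a=E_n^f+|\omega_n|^2$. Also $E_n^f=\langle p_n,P_n^fp_n\rangle\ge0$, and for $n\ge1$ this equals $E_{n-1}^a+\langle p_n,Q_{n-1}p_n\rangle$. Finally, the left side of (2.5) exceeds the right side by $|G_nw_n|^2$. ∎

## 3. Worst-Case Error and Consistency

We first study the exponent $\gamma$, then record two certificates for the observations, and finally prove matching bounds.

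### 3.1. The growth exponent

For $G\succ0$ and a unit vector $x$, put
$$S(G,x)=\langle x,G^{-1}x\rangle^{-1},\qquad s(x)=\mathbb E\,S(G_0,x).$$
The number $S(G_0,x)$ is the mean squared residual, at the sensors, when $x^\top\Psi$ is regressed on the features orthogonal to it. Its population counterpart is $1$, so $1-s(x)$ measures overfitting. Define
$$\kappa(x)=\int_\Omega(x^\top\Psi)^2\big(|\Psi|^2-(x^\top\Psi)^2\big)\,d\mu_\Omega,\qquad\kappa=\max_{|x|=1}\kappa(x).$$

**Lemma 3.1.** Under Assumption 2.1, $s$ attains its minimum $s_\star$ at some unit vector $x_\star$, and $0<\gamma<1$. Moreover,
$$\frac{r(r-1)}{r+2}\le\kappa\le L-1,\qquad \lim_{N_o\to\infty}N_o\gamma=\frac\kappa2.$$
In particular, for fixed features, $\gamma\asymp1/N_o$ and $s_\star$ is bounded away from zero, uniformly in $N_o\ge r$.

The proof is in Appendix A.

### 3.2. Observation certificates

From here to the end of §3.3.1, the filter variables and $G,g$ are indexed by **age** $j=N-n$. Thus $v_0$ is the terminal vector, $v_{j+1}=Fp_j$, and $E_j^a\ge E_j^f\ge E_{j+1}^a$. We take $|v_0|=1$ and set
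$$V_j=|v_j|^2+2jE_j^a,\qquad V_j^f=|p_j|^2+2(j+1)E_j^f\ \ge\ V_{j+1}.$$
This weighting is a discrete relative of the estimate for $\int t|v'|^2dt$ in second-order equations $v''\in Av$ with monotone $A$ [3].

#### 3.2.1. Empirical Gram

**Lemma 3.2 (Weighted energy).** Suppose $\eta_i=\|G_i-I\|\le1/2$ for $0\le i\le j$. Then every tuning satisfies
$$V_j^f+\sum_{i=0}^j\max(i,1)|\omega_i|^2\le A_j:=\frac{1+\eta_0}{1-\eta_0}\exp\Big(4\sum_{i=1}^j\frac{\eta_i^2}{i}\Big).$$

*Proof.* The case $j=0$ follows from
$$\langle v_0,G_0^{-1}v_0\rangle=\langle p_0,G_0^{-1}p_0\rangle+2E_0^f+|\omega_0|^2.$$
For $j\ge1$, take $t=2j$ and $c=1$ in (2.5). Since $\|G_j^{-1/2}(G_j-I)\|\le\sqrt2\eta_j$,
$$V_{j-1}^f\ge V_j^f-2\sqrt2\,\eta_j|p_j||\omega_j|+2j|\omega_j|^2\ge(1-2\eta_j^2/j)V_j^f+j|\omega_j|^2.$$
Use $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ and induct. ∎

This already controls all tunings when the data come from the PDE.

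**Theorem 3.3 (Nonasymptotic bound for PDE data).** Let the observations at time $t_n$ be the sensor values of $u^\star(\cdot,t_n)$ plus the noise $\xi_n$. Suppose deterministic coefficients $z_n$ satisfy $\|u^\star(\cdot,t_n)-\Psi^\top z_n\|_{L^2}\le\varepsilon$ for all $n$, and put $\bar b=\sum_n|b_n|$.

There is a universal constant $C$ with the following property. If $0<\delta<1$ and $N_o\ge CL\log(2r)\log(eN/\delta)$, then $\mathcal G=\{\max_j\eta_j\le1/2\}$ has probability at least $1-\delta$, and the final reconstruction $\widehat u$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{\rm tunings}\|\widehat u-u^\star(\cdot,T)\|_{L^2}^2\Big]\le C\Big[\bar b^{\,2}+\Big(\varepsilon^2+\frac{r\sigma^2}{N_o}\Big)\log(eN)\Big].$$

*Proof.* The probability bound follows from (2.1) and a union bound. On $\mathcal G$, (2.3) and Lemma 3.2 give
$$|e|^2\le2A_N\Big(\bar b^{\,2}+\sum_j\frac{\bar\sigma^2|g_j|^2}{\max(j,1)}\Big).$$
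Integrating (2.1) gives
$$\mathbb E\min(\eta_j^2,1)\le\frac{3L(1+\log2r)}{N_o}\le\frac1{\log(eN)}.$$
Independence and the bound $\exp y\le1+2y$ on $[0,1]$ now show that $\mathbb E[\mathbf 1_{\mathcal G}A_N]\le C$.

The number $\sigma|g_j|$ is the length of the projection of the data error onto the range of the observation matrix. Hence
$$\bar\sigma^2\,\mathbb E\big[\mathbf 1_{\{\eta_j\le1/2\}}|g_j|^2\big]\le\varepsilon^2+r\sigma^2/N_o.$$
On $\mathcal G$ the $j$th factor of $A_N$ is at most $3$, and the other factors are independent of $(G_j,g_j)$. Sum over $j$ and add the approximation error at time $T$. ∎

Under the first-order consistency input [9, Assumption 3.8], $\bar b\le|b_0|+C_bT(\varepsilon+\Delta t)$. Theorem 3.9 will show that the logarithm multiplying the noise term cannot be removed.

#### 3.2.2. Block averages

The sharp bound must allow for times at which $G_j$ is ill conditioned. For the rest of Sections 3 and 4, Assumption 2.1 holds, $\Psi,\mathbb K,T,\sigma$ are fixed, $N\to\infty$, and $N_o=N_o(N)$ is arbitrary. We use these conventions.

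- "With high probability" means with probability tending to one.
- $\widetilde O(y)$ denotes a quantity bounded by $y(\log N)^C$, uniformly in the tuning and the indices.
- $\epsilon_N$ denotes a deterministic positive sequence of size $o(\gamma)+o(1/\log N)$, which may change from line to line. Factors $1+o(1)$ can be absorbed into $N^{\epsilon_N}$.
- $j_0=\lceil\exp((\log N)^{1/3})\rceil$. Thus $\widetilde O(j_0^{-c})\le\epsilon_N$ for every fixed $c>0$.

When the $g_j$ are standard Gaussian, we condition on $\max_j|g_j|\le\log N$. This changes probabilities by $o(1)$. The $g_j$ remain i.i.d., rotation invariant and independent of the sensors, with covariance $(1-o(1/N))I$.

Let $\iota_j=\mathbf 1\{G_j\succeq I/\log N\}$. For a unit vector $x$, define
$$\begin{gathered}
S_j=\iota_jS(G_j,x),\qquad \bar s(x)=\mathbb ES_j,\qquad c_j=\sqrt{s_\star}\,S_j/\bar s(x),\qquad k_j=\sqrt{S_j}\,G_j^{-1/2}x,\\
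M_j=G_j^{-1/2}(G_j-c_jI),\qquad f_j=M_jx,\qquad h_j=g_j-\langle k_j,g_j\rangle k_j.
\end{gathered}$$
Note that $|k_j|=\iota_j$.

**Lemma 3.4 (Uniform block averages).** We have $\|M_j\|=\widetilde O(1)$ and
$$|s(x)-s(x')|\le\epsilon_N+\widetilde O(|x-x'|).\tag{3.1}$$
In the matched model, with high probability, the following hold for every unit vector $x$ and every interval of ages of length $\ell$:
$$\sum\langle f_j,h_j\rangle=\widetilde O(\sqrt\ell),\qquad\sum\sqrt{S_j}\,\langle k_j,g_j\rangle=\widetilde O(\sqrt\ell).\tag{3.2}$$
If also $\ell\ge\sqrt{j_0}$, then
$$\begin{gathered}
\sum c_j\ge\ell(1-\gamma-\epsilon_N),\qquad\sum|f_j|^2\le2\ell(\gamma+\epsilon_N),\\
\sum|h_j|^2\le\ell(r-1+o(1)),\qquad\sum\iota_j\ge\ell/2.
\end{gathered}\tag{3.3}$$

The proof is in Appendix A. Uniformity in $x$ allows $x$ to depend on the tuning.

### 3.3. The sharp error theorem

Write $J(\beta)=(N^\beta-1)/\beta=\int_1^Ny^{\beta-1}dy$, so that $R_N=\frac{r-1}2\bar\sigma^2J(\gamma)$.

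#### 3.3.1. Upper bound

**Proposition 3.5.** In the matched model, with high probability, all tunings and all unit terminal vectors satisfy
$$\max_j|p_j|^2\le N^{\gamma+\epsilon_N},\qquad |e|^2\le N^{\epsilon_N}R_N.$$

*Proof.* For $j\ge m$ the dual recursion gives
$$p_j=F^{j-m}v_m-\sum_{i=m}^jF^{j-i}G_i^{1/2}\omega_i.\tag{3.4}$$

*Step 1: recent observations.* We claim that, with high probability,
$$V_{j_0}\le N^{\epsilon_N},\qquad\max_{j<j_0}|p_j|^2\le N^{\epsilon_N},\qquad\sum_{j<j_0}|\omega_j||g_j|\le N^{\epsilon_N}o(\sqrt{\log N}).\tag{3.5}$$

Suppose first that $N_o>\sqrt{\log N}$. By (2.1), with high probability, $\max_{j<j_0}\eta_j^2\le C\log j_0/N_o=o(1)$. Therefore
$$A_{j_0-1}\le(1+o(1))\exp(C\log^2j_0/N_o)\le N^{\epsilon_N}.$$
Since $\sum_{j<j_0}|g_j|^2/\max(j,1)=O_P(\log j_0)$, Lemma 3.2 and Cauchy–Schwarz give (3.5).

Suppose instead that $N_o\le\sqrt{\log N}$. With high probability $\iota_0=1$, and then $\sum_j|\omega_j|^2\le E_0^a\le\log N$. By (3.4), all three quantities in (3.5) are $\widetilde O(j_0)$. This is $N^{o(\gamma)}$, because $\gamma\log N\gtrsim\sqrt{\log N}$.

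*Step 2: energy on one block.* Partition the ages $j_0,\dots,N$ into blocks $[m,m')$ of lengths $\ell=m'-m\in[\sqrt m,3\sqrt m]$. On one block, put $\rho=|v_m|$ and apply Lemma 3.4 with $x=v_m/\rho$. With sums taken over the block, define
$$D=\sum|\omega_j|^2,\qquad\Theta=E_m^a-E_{m'}^a\ge D,\qquad Y=2m\sum\Big|\omega_j+\frac{\rho}{2m}f_j\Big|^2.$$
By (3.4) and $\|F^i-I\|\le Ci/N$,
$$|p_j-v_m|\le C\big(\sqrt{\ell D}+\rho\ell/N\big).\tag{3.6}$$

Sum (2.5) over the block, with $t=2m$ and $c=c_j\ge0$. Use (2.4), replace $M_jp_j$ by $\rho f_j$ through (3.6), and complete the square. This gives
$$V_m\ge|v_{m'}|^2+2\Big(m+\sum c_j\Big)E_{m'}^a+Y-\frac{\rho^2}{2m}\sum|f_j|^2-\widetilde O\Big(\ell D+\frac{\rho^2\ell^2}{N^2}\Big).$$
Since $D\le Y/m+\widetilde O(\rho^2\ell/m^2)$, the last term is $\widetilde O\big(\frac\ell mY+\frac{\ell^2}{m^2}V_m\big)$. Now (3.3) and $E_{m'}^a\le E_m^a$ yield
$$V_{m'}+(1-o(1))Y\le\Big(1+(\gamma+\epsilon_N)\frac\ell m\Big)V_m\le\Big(\frac{m'}m\Big)^\beta V_m,$$
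where $\beta=\gamma+\epsilon_N$ after enlarging $\epsilon_N$. Telescoping gives
$$V_m\le\bar V:=N^\beta V_{j_0},\qquad\sum_{\rm blocks}(m')^{-\beta}Y\le(1+o(1))V_{j_0}.\tag{3.7}$$
Together with (3.5), (3.6) and $D\le V_m/(2m)$, this proves the bound on $|p_j|$.

*Step 3: one noise direction is negligible.* Let $Z=\sum\langle\omega_j,k_j\rangle\langle k_j,g_j\rangle$, summed over the block. We have
$$\rho\langle\omega_j,k_j\rangle=\sqrt{S_j}\,\big(E_j^f-\langle p_j-v_m,w_j\rangle\big),$$
and $|w_j|=\widetilde O(|\omega_j|)$ whenever $\iota_j=1$. The sequence $E_j^f$ is nonnegative and nonincreasing. Summation by parts, (3.2) and (3.6) therefore give
$$\rho|Z|=\widetilde O\big(\sqrt\ell\,E_m^a+\ell\Theta+\rho\sqrt\Theta\big).$$
Cauchy–Schwarz also gives $|Z|=\widetilde O(\sqrt{\ell\Theta})$.

Put $\varrho=\rho+\sqrt{\ell\Theta}$. By (3.3), some $j$ in the block has $\iota_j=1$ and $|\omega_j|^2\le2\Theta/\ell$. For this $j$,
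$$E_m^a\le\Theta+|p_j||w_j|=\widetilde O\big(\varrho\sqrt{\Theta/\ell}\big).\tag{3.8}$$
The two bounds on $Z$ thus combine to $|Z|=\widetilde O(\sqrt\Theta+\ell\Theta/\varrho)$. By (3.8) and $\Theta\le E_m^a$, we have $\ell\Theta/\varrho=\widetilde O(\sqrt\ell\,\Theta/\sqrt{E_m^a})$. Hence
$$|Z|=\widetilde O\Big(\sqrt\Theta+\sqrt\ell\,\big(\sqrt{E_m^a}-\sqrt{E_{m'}^a}\big)\Big).$$

There are $O(\sqrt K)$ blocks with $K\le m<2K$, and each has $E_m^a\le\bar V/(2K)$. Apply Cauchy–Schwarz to the first term and telescope the second. These blocks contribute $\widetilde O(K^{-1/4})\sqrt{\bar V}$. Summing over dyadic $K$,
$$\sum_{\rm blocks}|Z|=\widetilde O(j_0^{-1/4})\sqrt{\bar V}.\tag{3.9}$$

*Step 4: summation.* On each block write
$$\langle\omega_j,g_j\rangle=\Big\langle\omega_j+\frac\rho{2m}f_j,h_j\Big\rangle-\frac\rho{2m}\langle f_j,h_j\rangle+\langle\omega_j,k_j\rangle\langle k_j,g_j\rangle.$$
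The last terms are controlled by (3.9). By (3.2), the middle terms contribute $\widetilde O(m^{-3/4})\sqrt{\bar V}$ per block, so their total obeys the same bound. By Cauchy–Schwarz, (3.3) and (3.7), the first terms sum to at most
$$\sum_{\rm blocks}\Big(Y\,\frac{(r-1+o(1))\ell}{2m}\Big)^{1/2}\le(1+o(1))\Big(V_{j_0}\,\frac{r-1}2\,J(\beta)\Big)^{1/2}.$$
Finally, $J(\beta)\gtrsim\max(\log N,N^\beta)$ and $J(\beta)\le N^{\beta-\gamma}J(\gamma)$. Add the recent ages using (3.5), apply (2.3), and take the supremum over the terminal vector. ∎

#### 3.3.2. A causal rule

We return to forward time. The rule below retains information about one linear functional of the state. At each step it tilts that functional slightly, in response to the latest sensors and residual.

**Construction 3.6.** Put
$$n_0=N-\lfloor N/j_0\rfloor,\qquad\tau_n=N-n+j_0,\qquad\lambda_n=\log(\tau_{n_0}/\tau_n).$$
Fix deterministic numbers $0\le\theta_n\le(\log N)^{-1/4}$. Run the filter without inflation through the analysis at time $n_0-1$, and set
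$$p_{n_0}=x_\star,\qquad E_{n_0}^f=\langle x_\star,FP_{n_0-1}^aFx_\star\rangle.$$
For $n\ge n_0$, compute $\hat g_n$ by the formula for $g_n$, with $d_n$ replaced by the observable residual $y_n-H_nF^{n-n_0}m_{n_0}^f$. Define, now without truncation,
$$x_n=\frac{p_n}{|p_n|},\quad S_n=S(G_n,x_n),\quad k_n=\sqrt{S_n}\,G_n^{-1/2}x_n,\quad h_n=\hat g_n-\langle k_n,\hat g_n\rangle k_n,$$
$$\alpha_n=1+\frac{2\tau_nE_n^f}{|p_n|^2},\qquad\omega_n=\frac{|p_n|}{2\tau_n}\Big(\alpha_n\sqrt{S_n}\,k_n-G_n^{1/2}x_n+\theta_nh_n\Big).$$
Update by
$$v_n=p_n+G_n^{1/2}\omega_n,\qquad p_{n+1}=F^{-1}v_n,\qquad E_{n+1}^f=E_n^f+|\omega_n|^2.$$
For a parameter $q>0$, use the inflation $Q_{n-1}=q(I-x_nx_n^\top)$ for $n_0\le n\le N$.

Since $x_n$ depends only on data before time $n$, the rule is causal. It does not use the true state.

**Lemma 3.7 (Realization).** The construction is well defined. For fixed $N$ and fixed data, the final error has a limit as $q\to\infty$, and this limit satisfies
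$$\langle v_N,e\rangle=\langle x_\star,e_{n_0}^f\rangle+\bar\sigma\sum_{n=n_0}^N\langle\omega_n,g_n\rangle-\sum_{n>n_0}\langle p_n,b_n\rangle.\tag{3.10}$$

*Proof.* Let $w_n=G_n^{-1/2}\omega_n$. We have $|k_n|=1$, $\langle k_n,G_n^{1/2}x_n\rangle=\sqrt{S_n}$ and $h_n\perp k_n$. It follows that $\langle p_n,w_n\rangle=E_n^f$. Thus $\langle v_n,w_n\rangle=E_{n+1}^f>0$, so $p_{n+1}\ne0$.

For $P\succ0$ and $|x|=1$, block inversion gives
$$\big(P+q(I-xx^\top)\big)^{-1}\longrightarrow\frac{xx^\top}{\langle x,Px\rangle}\qquad(q\to\infty),$$
locally uniformly in $P$. Suppose that $\langle p_n,FP_{n-1}^aFp_n\rangle=E_n^f$ in the limit, as holds for $n=n_0$. Then the limit of (2.2) is
$$(P_n^a)^{-1}=\frac{p_np_n^\top}{E_n^f}+G_n,\qquad(P_n^a)^{-1}e_n^a=\frac{\langle p_n,e_n^f\rangle}{E_n^f}\,p_n+\bar\sigma G_n^{1/2}g_n.$$
The first identity gives $P_n^av_n=w_n$, which propagates the induction hypothesis. Pair the second identity with $w_n$ and iterate to obtain (3.10). ∎

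**Proposition 3.8.** Fix any initial state $z_0$ and any prior $\mathcal N(m_0^f,P_0)$, with $P_0\succ0$ in the original units. Let $b_n=0$ for $n\ge1$ and $d_n=\xi_n$. There are deterministic choices of $\theta_n$ and $q$, independent of $z_0$, for which Construction 3.6 gives $|e|^2\ge N^{-\epsilon_N}R_N$ with high probability.

*Proof.* *Step 1: the uninflated phase.* Iterating (2.2) gives
$$(FP_{n_0-1}^aF)^{-1}\succeq\sum_{i=1}^{n_0}F^{-i}G_{n_0-i}F^{-i}.$$
The summands are independent and uniformly bounded, and each has mean at least $I$. By Chebyshev's inequality, $\|FP_{n_0-1}^aF\|=O(1/N)$ with high probability. Hence $\alpha_{n_0}=1+o(1)$.

Apply Lemma 2.2 to this phase with terminal vector $Fx$, $|x|=1$. The resulting weights depend only on the sensors, and
$$\bar\sigma^{-2}\langle p_0,P_0p_0\rangle+\sum_{n<n_0}|\omega_n|^2=O(1/N).$$
By (2.3), $|e_{n_0}^f|=O_P(\bar\sigma/\sqrt N)$.

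Condition on the sensors and on the data before time $n_0$. Replacing the later true states by $F^{n-n_0}m_{n_0}^f$ changes the law of the remaining data by a Kullback–Leibler divergence of at most
$$\frac{L(N-n_0+1)|e_{n_0}^f|^2}{2\bar\sigma^2}=o_P(1).$$
It moves the final state by $O_P(\bar\sigma/\sqrt N)$, which is negligible because $R_N\gtrsim\bar\sigma^2N^\gamma$. By Pinsker's inequality, we may therefore assume that $e_{n_0}^f=0$ and $\hat g_n=g_n$. The law of $e$ then no longer involves $z_0$.

*Step 2: drift of the construction.* Stop the recursion if $\alpha_n$ exceeds $2s_\star^{-1/2}$. Drop the index $n$, and write $a=\langle x,Gx\rangle$ and $\chi=\langle G^{1/2}x,h\rangle$. Then
$$\frac v{|p|}=x+\frac{\alpha Sx-Gx+\theta G^{1/2}h}{2\tau},\qquad\frac{|\omega|^2}{|p|^2}=\frac{\alpha^2S-2\alpha S+a+\theta^2|h|^2-2\theta\chi}{4\tau^2}.$$
Recall that $F^{-1}=I+O(1/N)$ and $\tau_{n+1}=\tau_n-1$. Taylor expansion gives, up to errors $\widetilde O(\tau^{-2}+N^{-1})$,
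$$\begin{aligned}
\log\frac{|p_{n+1}|^2}{|p_n|^2}&=\frac{\alpha S-a+\theta\chi}\tau,\\
\alpha_{n+1}-\alpha_n&=\frac{a+\theta^2|h|^2-\alpha^2S}{2\tau}+\frac{(\alpha-1)(a-1)-\alpha\theta\chi}\tau,\\
x_{n+1}-x_n&=\frac{(I-xx^\top)(\theta G^{1/2}h-Gx)}{2\tau}.
\end{aligned}$$

Given the past, $a$, $S$ and $|h|^2$ have means $1$, $s(x_n)$ and $r-1-o(1/N)$. Both $\chi$ and the right side of the third line have mean zero. The martingale parts have increments $\widetilde O(1/\tau_n)$, so by Doob's inequality they stay within $\widetilde O(j_0^{-1/2})$ with high probability. The Taylor errors sum to $\widetilde O(1/j_0)$.

Consequently $|x_n-x_\star|=\widetilde O(j_0^{-1/2})$ and, uniformly for $n\le n'$ up to the stopping time,
$$\log\frac{|p_{n'}|^2}{|p_n|^2}=\sum_{i=n}^{n'-1}\frac{s(x_i)\alpha_i-1}{\tau_i}+o(1),\tag{3.11}$$
$$\alpha_{n'}-\alpha_n=\sum_{i=n}^{n'-1}\frac{1+(r-1)\theta_i^2-s(x_i)\alpha_i^2}{2\tau_i}+o(1).\tag{3.12}$$
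The summand in (3.12) is negative whenever $s_\star\alpha_i^2>1+(r-1)/\sqrt{\log N}$. Single steps of $\alpha$ are $o(1)$. Applying (3.12) from the last crossing of this level, or from $n_0$ if there is none, shows that
$$1\le\alpha_n\le s_\star^{-1/2}+o(1).$$
In particular, the recursion is never stopped.

Put $c=\sqrt{s_\star}$. By (3.1), $s=s(x_i)\le s_\star+\epsilon_N$. Maximizing over $\alpha$ gives
$$s\alpha-1+\frac c2(1-s\alpha^2)\le\frac s{2c}-1+\frac c2\le-\gamma+\epsilon_N.$$
Add $c$ times (3.12) to (3.11), and use $c(\alpha_n-\alpha_{n'})\le\gamma+o(1)$. We obtain
$$\log\frac{|p_{n'}|^2}{|p_n|^2}\le\gamma+o(1)-(\gamma-\epsilon_N)(\lambda_{n'}-\lambda_n)+\frac{r-1}2\sum_{i=n}^{n'-1}\frac{\theta_i^2}{\tau_i}.\tag{3.13}$$

*Step 3: choice of the tilt.* Define
$$W(\lambda)=\frac{r-1}2\,\frac{e^{\gamma\lambda}-1}\gamma,\qquad U(\lambda)=W(\lambda)+e^{\gamma\lambda}\sqrt{\log N},\qquad\theta_n=U(\lambda_n)^{-1/2}.$$
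Then $(r-1)/(2U)=(\log U)'-\gamma$. The last term of (3.13) is a Riemann sum for this bounded monotone function. It equals
$$\log\frac{U(\lambda_{n'})}{U(\lambda_n)}-\gamma(\lambda_{n'}-\lambda_n)+o(1).$$
Let $\Lambda=\lambda_N=\log N-O(\log j_0)$. Applying (3.13) to the pairs $(n_0,n)$ and $(n,N)$ gives
$$|p_n|^2\le C\log N,\qquad\theta_n|p_n|\ge N^{-\epsilon_N}e^{\gamma(\Lambda-\lambda_n)}\theta_N|p_N|.\tag{3.14}$$

The conditional means of the terms $\langle\omega_n,g_n\rangle$ sum to $(1-o(1))\Gamma$, where
$$\Gamma=\frac{r-1}2\sum_{n=n_0}^N\frac{\theta_n|p_n|}{\tau_n}.$$
Stop the remaining martingale if either the bound on $\alpha_n$ or the first bound in (3.14) fails. Doob's inequality shows that it is $\widetilde O(j_0^{-1/2})$ with high probability. By (3.11), the indices with $\lambda_n\le1$ alone give $\Gamma\gtrsim(\log N)^{-1/4}$, so the martingale is negligible.

Since $|v_N|=(1+o(1))|p_N|$, (3.10) and (3.14) imply that, in the limit $q\to\infty$,
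$$|e|\ge(1-o(1))\frac{\bar\sigma\,\Gamma}{|p_N|}\ge N^{-\epsilon_N}\,\bar\sigma\,\frac{W(\Lambda)}{\sqrt{U(\Lambda)}}.$$
The inequality $y/(1-e^{-y})\le1+y$ gives
$$\frac{U(\Lambda)}{W(\Lambda)}\le1+2\sqrt{\log N}\,\Big(\gamma+\frac1\Lambda\Big)\le N^{\epsilon_N}.$$
Also,
$$\bar\sigma^2W(\Lambda)\ge\frac\Lambda{\log N}\,e^{-\gamma(\log N-\Lambda)}R_N\ge N^{-\epsilon_N}R_N.$$
This proves the bound for the limiting error. For each $N$, choose a deterministic $q$ so large that the actual error is within $\bar\sigma/N$ of its limit with probability at least $1-1/N$. ∎

#### 3.3.3. Main theorem

**Theorem 3.9 (Worst-case error over covariance inflation).** Fix $\Psi,\mathbb K,T$ and $\sigma>0$. Let $N\to\infty$ with any sequence $N_o=N_o(N)$, under Assumption 2.1. In the matched model,
$$\log\frac{\mathcal W_N}{R_N}=o_P\Big(1+\frac{\log N}{N_o}\Big),$$
where $R_N$ is given by (1.1). For every fixed positive definite prior covariance, the same relation holds with $\mathcal W_N$ replaced by the squared error of a causal rule. In particular, the following limits hold in probability.

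1. If $N_o/\log N\to\infty$, then $\dfrac{N_o\mathcal W_N}{\sigma^2\log N}\to\dfrac{r-1}2$.
2. If $\log N/N_o\to\vartheta\in(0,\infty)$, then $\mathcal W_N\to\dfrac{(r-1)\sigma^2}\kappa\big(e^{\kappa\vartheta/2}-1\big)$.
3. If $N_o/\log N\to0$, then $\dfrac{\log\mathcal W_N}{\gamma\log N}\to1$.

Thus $\mathcal W_N\to0$ in probability if and only if $N_o/\log N\to\infty$.

*Proof.* By Lemma 3.1, $\epsilon_N\log N=o(1+\log N/N_o)$. Propositions 3.5 and 3.8 therefore give the first two assertions. Limits 1 and 2 follow from $2N_o\gamma\to\kappa$. In case 3, $\gamma\log N\to\infty$ and $R_N\asymp N^\gamma$. If $N_o/\log N$ does not tend to infinity, then case 2 or case 3 holds along a subsequence. ∎

**Remark 3.10 (Reported uncertainty).** In the original units, every tuning reports a final posterior trace of at most $\bar\sigma^2\operatorname{tr}G_N^{-1}=O_P(\sigma^2/N_o)$. The causal rule therefore makes the ratio of squared error to reported variance diverge in all three regimes. This is consistent with [9], where $Q_n$ does not depend on the noise.

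### 3.4. Feature-family specializations

Gaussian random Fourier features, their Dirichlet-bubble versions and sine functions are bounded and real analytic on the cube. Every frozen, whitened space of these types satisfies Assumption 2.1 whenever $N_o\ge r\ge2$. ELU features are only piecewise analytic, so for them the assumption must be checked separately.

The constant $\kappa$ is explicit in two cases.

- For $\Psi(y)=\sqrt2(\sin\pi y,\sin2\pi y)^\top$ on $(0,1)$ and $x=(\cos\phi,\sin\phi)^\top$, integration gives $\kappa(x)=\cos^22\phi+\frac14\sin^22\phi$. Thus $\kappa=1=r-1$.
- For a periodic trigonometric space spanned by the constant and by sine–cosine pairs, $|\Psi|^2\equiv r$. The constant function attains the upper bound in Lemma 3.1, so again $\kappa=r-1$.

In both cases, whenever $\log N/N_o$ is bounded,
$$\mathcal W_N=(1+o_P(1))\,\sigma^2\big(N^{(r-1)/(2N_o)}-1\big).$$

## 4. Initial Bias and Time Discretization

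The remark following [9, Lemma 3.12] bounds the effect of a wrong initial mean in terms of the propagator $\mathcal E_{N:0}:e_0^f\mapsto e_N^a$, whose stability is assumed there. Lemma 3.2 supplies the bound $\|\mathcal E_{N:0}\|^2\le A_N$ on the Gram event $\mathcal G$. With fewer sensors, the exponent $\gamma$ appears even without observation noise.

**Corollary 4.1.** Fix $\Psi,\mathbb K,T$, let Assumption 2.1 hold, and suppose $N_o=o(\log N)$.

1. We have $\sup_{\rm tunings}\|\mathcal E_{N:0}\|^2=N^{\gamma(1+o_P(1))}$.
2. Let $z(t)=\exp(-t\mathbb K)z_0$ for a fixed $z_0$, with $m_0^f=z_0$ and noise-free data $y_n=H_nz(t_n)$. If $N_o$ is fixed and $\langle x_\star,\mathbb K^2z(T)\rangle\ne0$, then
$$\sup_{\rm tunings}|m_N^a-z(T)|=(\Delta t)^{1-\gamma/2+o_P(1)}.$$

Both rates are attained by rules that depend only on past sensor locations.

*Proof.* The dual path of a fixed tuning does not depend on the observed values. The upper bounds therefore follow from (2.3) and the first estimate of Proposition 3.5. In part 2 we use $\sum_n|b_n|=O(\Delta t)$.

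For the lower bounds, use Construction 3.6 with $\theta_n=0$ and $P_0^f=N^{-2}I$. By (3.13), with high probability,
$$\max_{n\ge n_0}|p_n|=O(1),\qquad|v_N|^2\le N^{-\gamma(1-o(1))}.$$
Before time $n_0$, each analysis step multiplies the error by $I-P_n^aG_n=I+O(N^{-2})$.

In part 1, take the bounded initial error $e_0^f=F^{-n_0}x_\star$. Then $e_{n_0}^f=x_\star+o(1)$, and (3.10) gives $\langle v_N,e\rangle=1+o(1)$.

In part 2, expansion of $F^{n_0}z_0-z(t_{n_0})$ gives
$$e_{n_0}^f=\tfrac12T\Delta t\,\big(\mathbb K^2z(T)+o(1)\big).$$
The later residuals contribute $O((N/j_0)\Delta t^2)=o(\Delta t)$ to (3.10). Hence $|\langle v_N,e\rangle|\gtrsim\Delta t$.

In both parts, divide by $|v_N|$ and take $q$ sufficiently large. ∎

Thus, with a fixed number of sensors, inflation can reduce the order of the implicit-Euler filter from $1$ to $1-\gamma/2$.

## 5. Discussion

In [9], the factor $\log N$ in the sample size enters through a union bound over Gram matrices. Theorem 3.9 shows that $\log N$ is also the exact scale for consistency at a single final time, if that consistency is to hold for every data-dependent tuning. Above this scale, adaptivity multiplies $r\sigma^2/N_o$ by $\frac{r-1}{2r}\log N$. Below it, the overfitting of successive batches compounds into the factor $N^\gamma$.

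The sharp result has several restrictions. It is asymptotic with a fixed feature space, and for $N_o=o(\log N)$ it identifies only the leading term of $\log\mathcal W_N$. It does not cover $N_o<r$ or reused sensors. The attaining rule knows the final time and uses large anisotropic inflation. The lower bound therefore makes no claim about scalar inflation or about any particular rule used in practice. It shows that a guarantee of order $r\sigma^2/N_o$ for an adaptive rule must use some property of that rule beyond causality and $Q_n\succeq0$.

## Appendix A. Auxiliary Proofs

**Proof of Lemma 3.1.** Write $G=G_0$. Since $0<S(G,x)\le\langle x,Gx\rangle\le L$, dominated convergence shows that $s$ is continuous and positive on the sphere. Hence its minimum is attained and $\gamma<1$.

Let $\phi=(I-xx^\top)Gx$, and let $G_\perp$ be the compression of $G$ to $x^\perp$. The Schur complement formula reads
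$$\langle x,Gx\rangle-S(G,x)=\langle\phi,G_\perp^{-1}\phi\rangle.\tag{A.1}$$
The vector $\phi$ is an average of $N_o$ centered i.i.d. vectors, and $\mathbb E|\phi|^2=\kappa(x)/N_o$. Thus $1-s(x)\ge\kappa(x)/(LN_o)$.

Averaging $\kappa(x)$ over the sphere gives
$$\kappa\ge\Big(\frac1r-\frac3{r(r+2)}\Big)\int|\Psi|^4d\mu_\Omega\ge\frac{r(r-1)}{r+2}.$$
In particular, $\gamma>0$. Jensen's inequality gives $\kappa(x)\le L-\int(x^\top\Psi)^4d\mu_\Omega\le L-1$.

By (2.1), the event $\|G-I\|\le N_o^{-1/4}$ fails with probability $o(1/N_o)$. On this event, (A.1) equals $(1+o(1))|\phi|^2$. Off it, both (A.1) and $|\phi|^2$ are at most $L^2$. Therefore $1-s(x)=(\kappa(x)+o(1))/N_o$ uniformly in $x$, and $N_o\gamma\to\kappa/2$. ∎

**Proof of Lemma 3.4.** Let $\pi_N=\mathbb P(\iota_j=0)$. We claim that $\pi_N=o(\gamma)$. Along a subsequence with constant $N_o$, this follows from $G_j\succ0$ almost surely. Along a subsequence with $N_o\to\infty$, it follows from (2.1) and $\gamma\asymp1/N_o$. Every subsequence has a further subsequence of one of these types, which proves the claim.

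We have $0\le s-\bar s\le L\pi_N$, so $\bar s$ is bounded away from zero for large $N$. If $\iota_j=1$, the spectrum of $G_j$ lies in $[1/\log N,L]$. If $\iota_j=0$, then $S_j$, $c_j$ and $k_j$ vanish, and $M_j=G_j^{1/2}$. In both cases, $M_j$, $S_j$ and all summands in (3.2) and (3.3) are bounded by $\widetilde O(1)$ and are $\widetilde O(1)$-Lipschitz in $x$. The same holds for $\bar s$, which proves (3.1).

The summands in (3.2) have mean zero, by symmetry of $g_j$. Moreover,
$$\mathbb Ec_j=1-\gamma,\qquad\mathbb E|h_j|^2\le r-1+\pi_N,\qquad\mathbb E\iota_j=1-\pi_N,$$
$$\mathbb E|f_j|^2=1-2\sqrt{s_\star}+\frac{s_\star}{\bar s(x)}\le2\gamma+O(\pi_N).$$

For a fixed $x$ and a fixed interval, Hoeffding's inequality bounds each centered sum by $\widetilde O(\sqrt\ell)$, except with probability $2\exp(-\frac12\log^2N)$. Take a union bound over the at most $(N+1)^2$ intervals and over a $1/N$-net of the sphere with at most $(3N)^r$ points. The Lipschitz bounds extend the estimates to every $x$. For $\ell\ge\sqrt{j_0}$ we have $\widetilde O(\ell^{-1/2})\le\epsilon_N$, which gives (3.3). ∎
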